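# A SHORT PROOF OF THE KINDLER–TROST MINIMAX THEOREM FOR INTERVAL SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The minimax theorem of v. Neumann [9] is most often used in the following extended form.

THEOREM A (Sion [11]). *Suppose that $X$ and $Y$ are nonvoid compact convex sets in topological vector spaces and that $a: X\times Y\to\mathbf R$. If each $a(\cdot,y)$ is upper semicontinuous and quasiconcave, and each $a(x,\cdot)$ is lower semicontinuous and quasiconvex, then*

$$(*)\qquad \sup_{x\in X}\inf_{y\in Y}a(x,y)=\inf_{y\in Y}\sup_{x\in X}a(x,y).$$

The work of Wu [14], Tuy [13], Joó [2] and Stachó [12] showed that such results rest on connectedness rather than on linear structure. Kindler and Trost [5, Theorem 4.2] united these approaches. In their theorem $X$ is a topological space, and the segments of $Y$ are replaced by connected "intervals". Three conditions are imposed along a sequence of levels $\alpha$ tending from below to the right side of $(*)$:

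- finite intersections of sets $\{a(\cdot,y)\ge\alpha\}$ are closed, and are connected or void;
- the sets $\{a(x,\cdot)<\alpha\}$ are convex;
- the sets $\{a(x,\cdot)\le\alpha\}$ are closed on every interval.

The conclusion is a version of $(*)$ for finite subsets of $Y$, and $(*)$ itself if a suitable level set is compact. More abstract theorems were later given by König [8], Kindler [3] and Simons [10]. Elementary proofs of Theorem A are due to Komiya [7], Kindler [4] and Frenk and Kassay [1].

The earlier connectedness proofs known to me split an interval into two *disjoint* parts. They then have to show that both parts are closed, or both open, and for this they first need certain level sets to be nonvoid.

This note proves the Kindler–Trost theorem, with unchanged hypotheses and conclusions, without these steps. We cover the interval by two sets which are closed by their very definition, and we let them *overlap*. A common point is then a single strategy that can replace both endpoints, which is impossible in a smallest counterexample. The argument works at one level $\alpha$ and quotes no earlier result. The two appeals to connectedness are the classical ones, and the saving lies in the work around them.

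## 2. Preliminaries

**2.1. Connected sets.** No separation axiom is assumed, and subsets carry the relative topology. Connectedness is used in the following form: if a connected set is covered by two closed sets and meets both, then it meets their intersection. We write $\mathscr E(S)$ for the system of nonvoid finite subsets of a set $S$.

**2.2. Interval spaces.** Following [12] and [5], an *interval space* is a topological space $S$ in which each ordered pair $(s,t)$ is assigned a connected set $\langle s,t\rangle\supset\{s,t\}$. Intervals need not be symmetric, closed or compact. A set $C\subset S$ is *convex* if $\langle s,t\rangle\subset C$ whenever $s,t\in C$.

A function $f:S\to\overline{\mathbf R}=[-\infty,\infty]$ is *quasiconvex* if $f(z)\le\max\{f(s),f(t)\}$ for all $s,t\in S$ and $z\in\langle s,t\rangle$. It is *quasiconcave* if $-f$ is quasiconvex.

## 3. Values of a game and compactness

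From now on $X$ and $Y$ are nonvoid sets and $a:X\times Y\to\overline{\mathbf R}$ is the payoff of a game. For $B\in\mathscr E(Y)$ put

$$v(B)=\sup_{x\in X}\min_{y\in B}a(x,y).$$

This is the lower value of the game when the second player is confined to $B$. In the notation of [5],

$$a_*=\sup_{x\in X}\inf_{y\in Y}a(x,y),\qquad \tilde a_*=\inf_{B\in\mathscr E(Y)}v(B),\qquad a^*=\inf_{y\in Y}\sup_{x\in X}a(x,y),$$

and $\hat X$ is the set of all $x\in X$ with $\inf_{y\in Y}a(x,y)=a_*$. For real $\alpha$ we need the level sets

$$X_\alpha(B)=\{x\in X: a(x,y)\ge\alpha\text{ for all }y\in B\},\qquad X_\alpha(y)=X_\alpha(\{y\}),$$

$$Y_\alpha(x)=\{y\in Y: a(x,y)\le\alpha\},\qquad Y^*_\alpha(x)=\{y\in Y:a(x,y)<\alpha\}.$$

REMARK 3.1. The definitions give $a_*\le\tilde a_*\le a^*\le v(\{y\})$ for every $y\in Y$. The set $X_\alpha(B)$ is void if $v(B)<\alpha$, and nonvoid if $v(B)>\alpha$.

The passage from $\tilde a_*$ to $a_*$ is standard (compare [5, Proposition 3.3]).

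PROPOSITION 3.2. *Let $X$ be a topological space, and let $\alpha_n<a^*$ be reals tending to $a^*$ such that all sets $X_{\alpha_n}(y)$ are closed. Suppose that $\tilde a_*=a^*$ and that $K=X_\beta(y_0)$ is compact for some real $\beta<a^*$ and some $y_0\in Y$. Then $a_*=a^*$ and $\hat X\ne\emptyset$.*

PROOF. The sets $K\cap X_{\alpha_n}(y)$ are closed in $K$. Given finitely many of them, let $\gamma$ be the largest of $\beta$ and the levels involved, and let $B$ consist of $y_0$ and the points involved. Their intersection contains $X_\gamma(B)$, which is nonvoid since $v(B)\ge a^*>\gamma$. By compactness all these sets have a common point $\hat x$. Thus $a_*\ge\inf_y a(\hat x,y)\ge\lim\alpha_n=a^*\ge a_*$. ∎

## 4. Quasiconvex games

The proof below borrows three ideas. The use of connectedness first in $X$ and then on an interval of $Y$ comes from Wu, Tuy, Joó and Stachó. Minimal finite sets of strategies occur in Sion's proof [11]. Replacing two strategies by one is the plan of Komiya's proof [7].

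THEOREM 4.1 (Kindler and Trost [5, Theorem 4.2]). *Let $X$ be a topological space and $Y$ an interval space. Assume that there are real numbers $\alpha_n$, $n\in\mathbf N$, with the following properties.*

(a) *$\alpha_n<a^*$ for all $n$, and $\alpha_n\to a^*$.*

(b) *For all $n$ and $B\in\mathscr E(Y)$, the set $X_{\alpha_n}(B)$ is closed, and is connected or void.*

(c) *For all $n$ and $x\in X$, the set $Y^*_{\alpha_n}(x)$ is convex.*

(d) *For all $n$, all $x\in X$ and every interval $I$ of $Y$, the set $Y_{\alpha_n}(x)\cap I$ is closed in $I$.*

*Then $\tilde a_*=a^*$. If in addition $X_\beta(y_0)$ is compact for some real $\beta<a^*$ and some $y_0\in Y$, then $a_*=a^*$ and $\hat X\ne\emptyset$.*

PROOF. Suppose that $\tilde a_*<a^*$. Choose $B\in\mathscr E(Y)$ with $v(B)<a^*$ and with as few elements as possible, and fix $\alpha=\alpha_n>v(B)$. By Remark 3.1, $B$ contains two distinct points $y_1,y_2$. Put $E=B-\{y_1,y_2\}$ and $I=\langle y_1,y_2\rangle$. For $z\in I$ and $i=1,2$ let

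$$F(z)=X_\alpha(E\cup\{z\}),\qquad N_i=\{z\in I:\ a(x,z)\le\alpha\ \text{ for all }x\in F(y_i)\}.$$

By (d), $N_i$ is an intersection of closed subsets of $I$. It contains every $z\in I$ for which $F(z)$ misses $F(y_i)$, since a point $x\in F(y_i)-F(z)$ satisfies $a(x,z)<\alpha$.

The closed sets $F(y_1)$ and $F(y_2)$ are disjoint because $v(B)<\alpha$. Hence $y_2\in N_1$ and $y_1\in N_2$. By (c), if $a(x,y_1)<\alpha$ and $a(x,y_2)<\alpha$, then $a(x,\cdot)<\alpha$ on $I$. Therefore

$$(1)\qquad F(z)\subset F(y_1)\cup F(y_2)\qquad(z\in I).$$

Being connected or void, $F(z)$ misses $F(y_1)$ or $F(y_2)$. So the nonvoid closed sets $N_1,N_2$ cover the connected set $I$, and there is a point $z\in N_1\cap N_2$.

For this $z$, (1) gives $a(x,z)\le\alpha$ for all $x\in F(z)$. For every other $x$, some $y\in E\cup\{z\}$ has $a(x,y)<\alpha$. Thus

$$v(E\cup\{z\})\le\alpha<a^*,$$

although $E\cup\{z\}$ has fewer elements than $B$. This contradiction proves $\tilde a_*=a^*$. The last assertion follows from Proposition 3.2. ∎

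REMARK 4.2 (comparison with earlier proofs).

a) In the present notation, Kindler and Trost use the disjoint sets $M_i=\{z\in I:F(z)\subset F(y_i)\}$ and prove them closed by means of nets. This requires the additional information that

$$(2)\qquad\text{for every } z\in I\text{ there is an }x\in F(z)\text{ with }a(x,z)>\alpha.$$

To supply (2), they run an induction at all levels simultaneously and invoke its hypothesis at a higher level. The nets alone can be avoided by deriving a second description of the $M_i$ as unions of open sets. As I recall, Simons [10] argues in this way. That description still depends on (2).

Under (2) one has $N_1=M_2$ and $N_2=M_1$, but the proof above needs neither (2) nor this identification. It never has to show that a set $F(z)$ is nonvoid or that the two parts of $I$ are disjoint, and their closedness is immediate from (d).

b) Komiya's argument, recently carried over to Hadamard spaces by Kohsaka [6], also uses a disjoint splitting. It needs two nested families of level sets, a limit argument for closedness, and a separate induction in which a level set becomes the new strategy space. It thereby uses the connectedness of intersections of level sets taken at *different* levels. This holds in Theorem A but is not among the assumptions of Theorem 4.1.

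c) I know of no shorter proof of Theorem 4.1. The detailed comparison is, however, confined to [5] and to Komiya's argument as presented in [6]. I cannot exclude that the overlapping cover appears in one of the other treatments cited in the introduction.

The same proof handles the strict level sets $X^*_\alpha(B)=\{x\in X:a(x,y)>\alpha\text{ for all }y\in B\}$, where $X^*_\alpha(\emptyset)=X$. No novelty is claimed for the statement (compare [8]).

PROPOSITION 4.3. *Theorem 4.1 also holds with* (b) *replaced by*

(b)′ *For all $n$, $y\in Y$ and $B\in\mathscr E(Y)$, the set $X_{\alpha_n}(y)$ is closed and the set $X^*_{\alpha_n}(B)$ is connected or void.*

PROOF. Choose $B,\alpha,y_1,y_2,E,I,F$ as before. The sets $F(y_i)$ are again closed and disjoint, and (1) holds. Put $F^*(z)=X^*_\alpha(E\cup\{z\})\subset F(z)$ and

$$N_i=\{z\in I: a(x,z)\le\alpha\text{ for all }x\in F(y_i)\cap X_\alpha^*(E)\}=\{z\in I:F^*(z)\cap F(y_i)=\emptyset\}.$$

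These sets are closed in $I$ by (d), and $y_2\in N_1$, $y_1\in N_2$. They cover $I$ by (1) and (b)′. For $z\in N_1\cap N_2$, (1) yields $F^*(z)=\emptyset$. Hence $v(E\cup\{z\})\le\alpha<a^*$, contrary to the choice of $B$. Proposition 3.2 gives the last assertion. ∎

In [5, Corollary 4.6], strict level sets are treated for compact Hausdorff $X$ by a theorem on chains of continua. Proposition 4.3 needs neither that theorem nor the Hausdorff axiom.

## 5. Quasiconcave–quasiconvex games

We finish by recovering Theorem A in the form given in [5, Corollary 5.2].

COROLLARY 5.1. *Let $X$ and $Y$ be interval spaces. Suppose that each $a(\cdot,y)$ is quasiconcave and upper semicontinuous, and that each $a(x,\cdot)$ is quasiconvex and is lower semicontinuous on every interval. Then $\tilde a_*=a^*$. If some $X_\beta(y_0)$ with real $\beta<a^*$ is compact, then also $a_*=a^*$ and $\hat X\ne\emptyset$.*

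PROOF. If $a^*=-\infty$, all three values coincide by Remark 3.1. Otherwise take any sequence satisfying (a). Conditions (c) and (d) follow from the assumptions on $a(x,\cdot)$. The sets $X_\alpha(B)$ are closed and convex. A nonvoid convex set is connected, since it is the union of the intervals joining one of its points to all of its points. So (b) holds, and Theorem 4.1 applies. ∎

Theorem A is the special case in which the intervals are line segments, because the closed subsets $X_\beta(y_0)$ of the compact set $X$ are compact.
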